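\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumerate}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A short proof of the central limit theorem for stationary random fields under $\theta$-lex weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Curato, Stelzer and Str\"oh. The theorem concerns stationary centered real-valued random fields on $\Z^m$ with a moment of order $2+\delta$ and $\theta$-lex-coefficients of order $h^{-\alpha}$, $\alpha>m(1+1/\delta)$, summed over growing finite sets with negligible boundary. Ergodicity is not assumed, and the limit is mixed Gaussian. We express the error in the characteristic function through a single bounded random variable and show that its weak limit points are shift invariant. The error then vanishes by the definition of the limiting variance. The same argument proves Dedecker's central limit theorem for stationary square-integrable fields under his projective criterion, which the original proof uses as a black box.
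\end{abstract}

\noindent
{\it MSC 2020: primary 60F05, 60G60; secondary 60G10.}\\[2mm]
{\it Keywords: stationary random fields, weak dependence, central limit theorems, projective criterion, weak compactness.}

\section{Introduction}

Many random fields used in spatio-temporal statistics are not known to be strongly mixing, so that classical central limit theorems such as that of Bolthausen \cite{B1982} cannot be applied to them. For this reason Curato, Stelzer and Str\"oh \cite{CSS} introduced $\theta$-lex weak dependence, which only controls how one value of the field depends on its distant lexicographic past. Their main result \cite[Theorem 2.9]{CSS}, restated below as Theorem \ref{theorem:clt}, gives a mixed Gaussian limit for the partial sums under a moment of order $2+\delta$ and a polynomial decay of the coefficients. They apply it to mixed moving average fields and ambit fields.

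The known proof has two layers. In the first, \cite[Lemmas 5.1--5.3]{CSS}, a projective criterion is verified by means of the quantile covariance inequality of Dedecker and Doukhan \cite{DD2003}. The second layer is the theorem of Dedecker \cite[Theorem 1]{D1998} that this criterion implies the central limit theorem. It contains most of the difficulty and is proved by Lindeberg's method; a step-by-step account of the argument, adapted to weighted sums, is given by El Machkouri and Stoica \cite[Section 3.1]{ES2009}. Martingale methods are available under other hypotheses. Cohen \cite{C2016} treats ergodic lexicographic martingale differences, and Cuny, Dedecker and Merlev\`ede \cite{CDM2025} treat fields adapted to commuting filtrations. Neither structure is assumed in \cite{CSS}.

The hard point in Lindeberg's method is the second order term. At each site $j$, products $X_jX_{j+k}$ appear multiplied by a random weight which depends on the whole past of $j$. These products have to be replaced by their conditional expectations given the invariant $\sigma$-algebra $\I$. In \cite[Sections 3.1.3--3.1.8]{ES2009}, following \cite{D1998}, this takes the backward martingale theorem, a truncation, an ergodic theorem, an Abel transformation and a second round of Taylor expansions with further cut-offs.

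Our aim is to show that all of this can be omitted. We shift every weight to the origin and average the weights \emph{before} making any estimate. This produces one random variable $H_n$ with $|H_n|\leq1$. Neighboring sites have almost the same weight, so every weak limit point $H$ of $(H_n)$ is shift invariant. The required replacement is then the identity
\[
E[X_0X_kH]=E\big[E[X_0X_k|\I]\,H\big].
\]
Beyond elementary measure theory, we use only L\'evy's continuity theorem and the fact that a bounded sequence in $L^2$ has a weakly convergent subsequence.

Several ingredients are not new. Our first telescoping sum is Lindeberg's replacement written for characteristic functions. The second one, which orders the past by its distance from the origin, is Dedecker's device and builds on Rio's work on sequences \cite{R1997}. The facts in Lemma \ref{lemma:variance} also go back to \cite{D1998}, and Lemma \ref{lemma:holder} is a moment form of the inequality in \cite{DD2003}; we prove both lemmas directly. That weak limits of almost invariant averages are invariant is familiar from proofs of the mean ergodic theorem, see \cite[Chapter 2]{K1985}. Our contribution is to apply this principle to the averaged Lindeberg weights, which to our knowledge has not been done before.

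Section \ref{sec2} contains the definitions, two elementary lemmas and the theorem. All proofs are collected in Section \ref{sec3}.

\section{Weak dependence and the central limit theorem}\label{sec2}

\subsection{Notations}

Throughout, $X=(X_k)_{k\in\Z^m}$ is a strictly stationary real-valued random field. We realize it as the coordinate field on $\R^{\Z^m}$, so that the shifts $T^j$, given by $X_k\circ T^j=X_{k+j}$, preserve the probability $P$. The $\sigma$-algebra of shift invariant events is denoted by $\I$. All $\sigma$-algebras are completed by the $P$-null sets. Thus a random variable $H$ is $\I$-measurable if and only if $H\circ T^u=H$ a.s.\ for each standard basis vector $u$. We write $\norm{\cdot}_p$ for the $L^p$-norm.

For $k\in\Z^m$, $|k|$ is the maximum norm. The symbol $<$ between sites denotes the lexicographic order, which is total and translation invariant. For $h\in\N$ we set
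\[
V=\{k\in\Z^m:k<0\},\qquad V^h=\{k\in V:|k|\geq h\},\qquad \F_h=\sigma(X_k:k\in V^h).
\]
For a finite set $D\subset\Z^m$, let $|D|$ be its cardinality, $X_D=(X_k)_{k\in D}$ and $S(D)=\sum_{k\in D}X_k$. The boundary $\partial D$ consists of the points of $D$ at distance $1$ from the complement of $D$. We have
\begin{equation}\label{eq:boundary}
|D\setminus(D-k)|\leq|k|\,|\partial D|,\qquad k\in\Z^m.
\end{equation}
Indeed, fix a path $0=p_0,\ldots,p_{|k|}=k$ with steps of norm $1$. If $j\in D$ and $j+k\notin D$, then $j+p_s\in\partial D$ for some $s<|k|$.

\subsection{Weak dependence properties}\label{sec2-2}

For a stationary field on $\Z^m$, the definition in \cite{CSS} takes the following form.

\begin{Definition}[{\cite[Definition 2.1]{CSS}}]\label{definition:theta}
The $\theta$-lex-coefficients of $X$ are
\[
\theta(h)=\sup|Cov(F(X_\Gamma),G(X_0))|,\qquad h\in\N,
\]
where the supremum runs over finite sets $\Gamma\subset V^h$, measurable functions $F$ with $|F|\leq1$ and bounded $1$-Lipschitz functions $G$. The field is $\theta$-lex-weakly dependent if $\theta(h)\to0$.
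\end{Definition}

The coefficients enter the proof only through Dedecker's projective criterion
\begin{equation}\label{eq:projective}
\sum_{k\in V}\kappa_k<\infty,\qquad\text{where }\ \kappa_k=\big\lVert X_k\,E[X_0|\F_{|k|}]\big\rVert_1 .
\end{equation}

\begin{Lemma}\label{lemma:holder}
Let $X$ be centered with $E[|X_0|^{2+\delta}]<\infty$ for some $\delta>0$. If $\theta(h)=\mathcal{O}(h^{-\alpha})$ with $\alpha>m(1+\frac1\delta)$, then \eqref{eq:projective} holds.
\end{Lemma}
\begin{proof}
See Section \ref{sec3-1}.
\end{proof}

\begin{Lemma}\label{lemma:variance}
Assume $E[X_0^2]<\infty$ and \eqref{eq:projective}, and put $c_k=E[X_0X_k|\I]$. Then:
\begin{enumerate}[(i)]
\item $\I\subset\F_h$ for all $h\in\N$.
\item $C=\sum_{k\in\Z^m}\norm{c_k}_1$ is finite, $E[S(A)^2]\leq C|A|$ for all finite $A\subset\Z^m$, and
\begin{equation}\label{eq:sigma}
\sigma^2:=\sum_{k\in\Z^m}c_k=c_0+2\sum_{k\in V}c_k\geq0\quad\text{a.s.}
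\end{equation}
\item $E[X_0|\I]=0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
See Section \ref{sec3-1}.
\end{proof}

\subsection{Central limit theorem for $\theta$-lex-weakly dependent fields}\label{sec2-3}

\begin{Theorem}[{\cite[Theorem 2.9]{CSS}}]\label{theorem:clt}
Suppose that the stationary real-valued field $X$ is centered, that $E[|X_0|^{2+\delta}]<\infty$ for some $\delta>0$, and that $\theta(h)=\mathcal{O}(h^{-\alpha})$ with $\alpha>m(1+\frac1\delta)$. Let $D_n\subset\Z^m$ be finite sets with $|D_n|\to\infty$ and $|\partial D_n|/|D_n|\to0$. Then $\sigma^2=\sum_{k\in\Z^m}E[X_0X_k|\I]$ is a.s.\ finite and non-negative, and
\[
\frac{1}{|D_n|^{1/2}}\sum_{j\in D_n}X_j\ \xrightarrow[n\to\infty]{d}\ \varepsilon\sigma,
\]
with $\varepsilon$ standard normal and independent of $\sigma^2$.
\end{Theorem}
\begin{proof}
See Section \ref{sec3-2}.
\end{proof}

\begin{Remark}
Of the assumptions on $X$, the proof uses only stationarity, $E[X_0^2]<\infty$ and \eqref{eq:projective}. It therefore also proves the convergence in \cite[Theorem 1]{D1998} under the hypotheses made there.
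\end{Remark}

\section{Proofs}\label{sec3}

\subsection{Proofs of Section \ref{sec2-2}}\label{sec3-1}

Both proofs use the fact that an event in the $\sigma$-algebra generated by a family of random variables can be approximated in probability by events depending on finitely many of them.

\begin{proof}[Proof of Lemma \ref{lemma:holder}]
Let $k\in V$, $h=|k|$ and $M=E[X_0|\F_h]$. Take $G(x)=\max(-K,\min(x,K))$ in Definition \ref{definition:theta} and let $K\to\infty$. This gives $|E[X_0F(X_\Gamma)]|\leq\theta(h)$. By approximation, the bound remains true with $2\cdot\mathbf{1}_{\{M>0\}}-1$ in place of $F(X_\Gamma)$, that is, $\norm{M}_1\leq\theta(h)$. H\"older's inequality with exponents $2+\delta$, $(1+\delta)(2+\delta)$ and $(1+\delta)/\delta$ now yields
\[
\kappa_k=E\Big[|X_k|\,|M|^{\frac1{1+\delta}}|M|^{\frac\delta{1+\delta}}\Big]
\leq\norm{X_k}_{2+\delta}\,\norm{M}_{2+\delta}^{\frac1{1+\delta}}\,\norm{M}_1^{\frac\delta{1+\delta}}
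\leq\norm{X_0}_{2+\delta}^{\frac{2+\delta}{1+\delta}}\,\theta(h)^{\frac\delta{1+\delta}}.
\]
There are $\mathcal{O}(h^{m-1})$ sites of norm $h$, and $\alpha\delta/(1+\delta)>m$. Hence \eqref{eq:projective} holds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:variance}]
(i) Approximate $B\in\I$ by an event depending on finitely many coordinates. A suitable shift moves these coordinates into $V^h$, while it fixes $B$ and preserves $P$. So $B$ is approximated arbitrarily well by events of $\F_h$, and hence $B\in\F_h$.

(ii) For $k\in V$, the variable $X_k$ is $\F_{|k|}$-measurable. By (i), $c_k=E\big[X_kE[X_0|\F_{|k|}]\,\big|\,\I\big]$, so $\norm{c_k}_1\leq\kappa_k$. Stationarity gives $E[X_jX_l|\I]=c_{l-j}$. Therefore $c_{-k}=c_k$, $C<\infty$, and
\[
E[S(A)^2|\I]=\sum_{k\in\Z^m}|A\cap(A-k)|\,c_k .
\]
Taking expectations gives $E[S(A)^2]\leq C|A|$. Dividing by $|A|$ and letting $A$ run through growing cubes shows that $\sigma^2$ is an $L^1$-limit of non-negative variables.

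(iii) We have $|A|\,\norm{E[X_0|\I]}_2=\norm{E[S(A)|\I]}_2\leq\sqrt{C|A|}$. Let $|A|\to\infty$.
\end{proof}

\subsection{Proof of Section \ref{sec2-3}}\label{sec3-2}

\begin{proof}[Proof of Theorem \ref{theorem:clt}]
By the two lemmas, \eqref{eq:projective} holds, $\sigma^2\geq0$ and $E[\sigma^2]\leq C$. Fix $t>0$. Suppressing the index $n$, write
\[
D=D_n,\qquad N=|D|,\qquad \rho=\frac{|\partial D|}{N},\qquad \lambda=\frac{t}{\sqrt N},\qquad b=e^{-\lambda^2\sigma^2/2}.
\]
Then $\rho\to0$, $\lambda\to0$, and $b$ is $\I$-measurable with $0<b\leq1$. Moreover, $E[b^N]=E[e^{\ii t\varepsilon\sigma}]$. By L\'evy's continuity theorem, and complex conjugation for negative $t$, it suffices to show that
\[
\Delta_n=E\big[e^{\ii\lambda S(D)}-b^N\big]\longrightarrow0 .
\]

\medskip\noindent
\emph{Step 1: the averaged weight.} For $j\in\Z^m$ let
\[
W_j=b^{r_j}\,e^{\ii\lambda S(\{k\in D:\,k<j\})},\qquad\text{where }\ r_j=|\{k\in D:k>j\}| .
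\]
If $j<j'$ are consecutive points of $D$, then $e^{\ii\lambda X_j}W_j=bW_{j'}$. So the sum $\sum_{j\in D}(e^{\ii\lambda X_j}-b)W_j$ telescopes to $e^{\ii\lambda S(D)}-b^N$. Taking expectations and shifting the $j$-th term by $T^{-j}$, we obtain
\begin{equation}\label{eq:exact}
\Delta_n=N\,E\big[(e^{\ii\lambda X_0}-b)H_n\big],
\end{equation}
where
\begin{equation}\label{eq:H}
H_n=\frac1N\sum_{j\in D}W_j\circ T^{-j}=\frac1N\sum_{j\in D}b^{r_j}e^{\ii\lambda S((D-j)\cap V)} .
\end{equation}
Since $|H_n|\leq1$, every subsequence of $(H_n)$ has a further subsequence which converges weakly in $L^2$. It is enough to prove $\Delta_n\to0$ along the latter, so we assume that $H_n\to H$ weakly. Then $|H|\leq1$ and, as $L^2$ is dense in $L^1$,
\begin{equation}\label{eq:weak}
E[U_nH_n]\to E[UH]\qquad\text{whenever }U_n\to U\text{ in }L^1 .
\end{equation}

\medskip\noindent
\emph{Step 2: $H$ is invariant.} Let $u$ be a standard basis vector and $j\in\Z^m$, and put
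\[
B=\{k\in D:j\leq k<j+u\},\qquad B'=\{k\in D:j<k\leq j+u\}.
\]
By translation invariance of the order, each of these sets has at most one point on any line parallel to $u$. Every such line which meets $D$ also meets $\partial D$, so $|B|,|B'|\leq\rho N$. Lemma \ref{lemma:variance} (ii) gives
\[
\norm{W_{j+u}-W_j}_1\leq\lambda\norm{S(B)}_1+\tfrac12\lambda^2E[\sigma^2]\,|B'|\leq t\sqrt{C\rho}+\tfrac12t^2C\rho .
\]
Now $H_n\circ T^u=\frac1N\sum_{j\in D-u}W_{j+u}\circ T^{-j}$, and by \eqref{eq:boundary} the symmetric difference of $D-u$ and $D$ has at most $2\rho N$ points. Hence
\[
\norm{H_n\circ T^u-H_n}_1\leq2\rho+t\sqrt{C\rho}+\tfrac12t^2C\rho\longrightarrow0 .
\]
Passing to the weak limit gives $H\circ T^u=H$ a.s. Thus $H$ is $\I$-measurable.

\medskip\noindent
\emph{Step 3: the linear term.} We show that
\begin{equation}\label{eq:linear}
\lambda^{-1}E[X_0H_n]\longrightarrow\ii\sum_{k\in V}E[X_0X_kH].
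\end{equation}
List the points of $V$ in order of non-decreasing norm, and let $V(k)\subset V^{|k|}$ be the set of points listed after $k$. Removing the points of a finite set $A\subset V$ one at a time in this order gives
\[
e^{\ii\lambda S(A)}=1+\sum_{k\in A}(e^{\ii\lambda X_k}-1)\,e^{\ii\lambda S(A\cap V(k))}.
\]
Insert this into \eqref{eq:H} with $A=(D-j)\cap V$. Since $E[X_0b^{r_j}]=0$ by Lemma \ref{lemma:variance} (iii), we get
\begin{equation}\label{eq:series}
\lambda^{-1}E[X_0H_n]=\sum_{k\in V}E\Big[X_0\,\frac{e^{\ii\lambda X_k}-1}{\lambda}\,H_{n,k}\Big],
\end{equation}
where
\[
H_{n,k}=\frac1N\sum_{j\in D\cap(D-k)}b^{r_j}e^{\ii\lambda S((D-j)\cap V(k))}.
\]
In the $k$-th term of \eqref{eq:series}, the factor multiplying $X_0$ has modulus at most $|X_k|$, and it is $\F_{|k|}$-measurable by Lemma \ref{lemma:variance} (i). This term is therefore bounded in modulus by $\kappa_k$ for all $n$, and by \eqref{eq:projective} we may pass to the limit term by term. For fixed $k$, \eqref{eq:boundary} gives
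\[
|H_{n,k}-H_n|\leq|k|\rho+\lambda\sum_{|l|\leq|k|}|X_l|\longrightarrow0 .
\]
By dominated convergence, with majorant $2|X_0X_k|$, replacing $H_{n,k}$ by $H_n$ changes the $k$-th term by $o(1)$, and $X_0(e^{\ii\lambda X_k}-1)/\lambda\to\ii X_0X_k$ in $L^1$. By \eqref{eq:weak}, the $k$-th term tends to $\ii E[X_0X_kH]$. This proves \eqref{eq:linear}.

\medskip\noindent
\emph{Step 4: conclusion.} Since $N\lambda^2=t^2$,
\[
N(e^{\ii\lambda X_0}-b)=\ii t^2\lambda^{-1}X_0+R_n,\qquad R_n=N(e^{\ii\lambda X_0}-1-\ii\lambda X_0)+N(1-b).
\]
Here $|R_n|\leq\frac{t^2}2(X_0^2+\sigma^2)$, and $R_n\to\frac{t^2}2(\sigma^2-X_0^2)$ a.s., hence in $L^1$. From \eqref{eq:exact}, \eqref{eq:weak} and \eqref{eq:linear} we obtain
\[
\Delta_n\longrightarrow\frac{t^2}2\Big(E[\sigma^2H]-E[X_0^2H]-2\sum_{k\in V}E[X_0X_kH]\Big).
\]
As $H$ is bounded and $\I$-measurable, $E[X_0X_kH]=E[c_kH]$ for every $k$. The limit is therefore zero by \eqref{eq:sigma}.
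\end{proof}

\begin{Remark}
The proof is unchanged if all weights $W_j$ are multiplied by an $\I$-measurable variable $Z$ with $|Z|\leq1$. It then gives $E[Ze^{\ii tS(D_n)/|D_n|^{1/2}}]\to E[Ze^{-t^2\sigma^2/2}]$. Taking $Z=e^{\ii s\sigma^2}$, $s\in\R$, shows that the pair $(S(D_n)/|D_n|^{1/2},\sigma^2)$ converges in distribution to $(\varepsilon\sigma,\sigma^2)$.
\end{Remark}

\begin{thebibliography}{9}

\bibitem{B1982}
\textsc{Bolthausen, E.} (1982).
On the central limit theorem for stationary mixing random fields. \textit{Ann. Probab.} \textbf{10} 1047--1050.

\bibitem{C2016}
\textsc{Cohen, G.} (2016).
A CLT for multi-dimensional martingale differences in a lexicographic order. \textit{Stochastic Process. Appl.} \textbf{126} 1503--1510.

\bibitem{CDM2025}
\textsc{Cuny, C., Dedecker, J., and Merlev\`ede, F.} (2025).
On the weak invariance principle for random fields with commuting filtrations under $\mathbb{L}^1$-projective criteria. arXiv:2503.20380.

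\bibitem{CSS}
\textsc{Curato, I.~V., Stelzer, R., and Str\"oh, B.} (2020).
Central limit theorems for stationary random fields under weak dependence with application to ambit and mixed moving average fields. arXiv:2007.10874.

\bibitem{D1998}
\textsc{Dedecker, J.} (1998).
A central limit theorem for stationary random fields. \textit{Probab. Theory Related Fields} \textbf{110} 397--426.

\bibitem{DD2003}
\textsc{Dedecker, J., and Doukhan, P.} (2003).
A new covariance inequality and applications. \textit{Stochastic Process. Appl.} \textbf{106} 63--80.

\bibitem{ES2009}
\textsc{El Machkouri, M., and Stoica, R.} (2009).
Asymptotic normality of kernel estimates in a regression model for random fields. arXiv:0907.1519.

\bibitem{K1985}
\textsc{Krengel, U.} (1985).
\textit{Ergodic theorems.} Walter de Gruyter, Berlin.

\bibitem{R1997}
\textsc{Rio, E.} (1997).
About the Lindeberg method for strongly mixing sequences. \textit{ESAIM Probab. Stat.} \textbf{1} 35--61.

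\end{thebibliography}
\end{document}
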